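# The Price of Unknown Linkage: The Evaluation Exponent of Decomposition Difficulty $k$ Is $k/3+o(k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Chang, and Chen measure how hard a problem is to decompose by a parameter $k$ of its epistatic graph. For problems on $\ell$ bits with a unique global optimum and no weak epistasis, they state that $O(\ell^{k+1}\log\ell)$ fitness evaluations suffice when $k$ is fixed. This paper determines, to first order in $k$, how far that exponent can be lowered under the same assumptions. For each fixed $k\ge5$, every randomized black-box algorithm needs $\ell^{\lfloor (k-2)/3\rfloor-o(1)}$ evaluations in the worst case. Conversely, a new algorithm needs only $\ell^{k/3+O(\sqrt{k\log k})}$ evaluations. In particular, PAC learnability of the global optimum extends to no unbounded decomposition difficulty. Only evaluations are counted, not the computation between them.

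## 1 Introduction

Model-based genetic algorithms learn which genes belong together and then optimize the groups they have found. Yu, Chang, and Chen [1] gave this idea an algorithm-independent form. They attach an *epistatic graph* (EG) to each problem and define its *decomposition difficulty* $k$ from the in-degrees and the strongly connected components (SCCs). Suppose that the optimum is unique and no weak epistasis exists. With the EG in hand, $O(2^k\ell)$ evaluations suffice. Without it, their iterative partial enumeration algorithm (IPE) is allotted $O(\ell^{k+1}\log\ell)$ evaluations for fixed $k$. They give no lower bound, so the price of not knowing the linkage is left open.

For other notions of linkage, that price is small. The work in [2] optimizes additively separable functions of order $k$ with $O(2^k\ell\log\ell)$ evaluations. The works in [3, 4, 5] bound the cost of recovering the structure of sums of $k$-bit subfunctions; for fixed $k$, the cost in [4] is nearly linear in the number of Fourier coefficients. The work in [6] shows that many local search methods are efficient on conditionally-smooth landscapes, which include the problems of [1] with acyclic EGs. None of these results covers the whole class of [1], which imposes no additive form and allows cycles.

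This paper contributes the following, all under the two assumptions of [1].

1. We construct problems of difficulty at most $k$ that require $\ell^{\lfloor (k-2)/3\rfloor-o(1)}$ evaluations, for each fixed $k\ge5$ (Theorem 8).
2. We show that the constant $1/3$ is optimal, by an algorithm with exponent $k/3+O(\sqrt{k\log k})$ (Theorem 15). Its main tool estimates optimal alleles in all subcubes of a given dimension from Hamming balls whose radius is little more than half that dimension.
3. We show that IPE, with the population size prescribed in [1], fails on our problems for $k=11$ (Section 3.3). The PAC learnability asserted in [1] nevertheless holds, by Theorem 15.

Section 2 fixes the definitions. Section 3 proves the lower bound, Section 4 proves the upper bound, and Section 5 concludes.

## 2 Epistasis and Local Repair

This section recalls the framework of [1] and gives a tool for building problems with a prescribed EG.

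### 2.1 Basic Definitions

Let $V$ be the set of loci, $|V|=\ell\ge2$, and let $f:\{0,1\}^V\to\mathbb R$ be the fitness to be maximized. The symbol $\log$ denotes the binary logarithm.

**Assumption 1.** The function $f$ has exactly one maximizer $g$.

A chromosome $x$ is *correct* at $v$ if $x[v]=g[v]$. An *assignment* $A$ fixes the alleles on a set $\mathcal C(A)$, its *coverage*. Let $\Psi_A[v]$ be the set of alleles at $v$ among the fittest chromosomes that agree with $A$.

**Definition 1** ([1]). A nonempty set $S\not\ni v$ is *epistatic* to $v$, written $S\Rightarrow v$, if for every $s\in S$ there is an assignment $A$ with coverage $S$ such that releasing $s$ changes $\Psi_A[v]$. The epistasis is *weak* if $|S|\ge2$ and no proper subset of $S$ is epistatic to $v$. The EG has an edge $(u,v)$ whenever $\{u\}\Rightarrow v$.

Thus $(u,v)$ is an edge exactly when some fittest chromosome among those incorrect at $u$ is also incorrect at $v$. Let $N[v]$ consist of $v$ and its in-neighbors.

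**Assumption 2.** No epistasis of $f$ is weak.

**Definition 2.** The *decomposition difficulty* [1] is the largest size of an SCC or of a set $N[v]$. Let $\mathcal P(\ell,k)$ be the class of problems that satisfy both assumptions and have difficulty at most $k$. Let $Q(\ell,k)$ be the least evaluation budget with which a randomized algorithm, given $\ell$ and $k$, outputs $g$ with probability at least $1/2$ on every problem in $\mathcal P(\ell,k)$.

This is a bounded-error form of unrestricted black-box complexity [7].

The *$T$-subcube at $x$* consists of the chromosomes that agree with $x$ outside $T$. Its fittest member is $\operatorname{opt}_T(x)$, with ties always broken by one fixed order. The first proposition is a form of Proposition 7 in [1].

**Proposition 1.** *Under Assumptions 1 and 2, if $T\supseteq N[v]$, then $\operatorname{opt}_T(x)$ is correct at $v$.*

*Proof.* Otherwise, take a minimal part $A$ of the assignment outside $T$ such that $\Psi_A[v]$ contains the incorrect allele. Then $A$ is nonempty and $\mathcal C(A)\Rightarrow v$. By Assumption 2, a minimal epistatic subset of $\mathcal C(A)$ is a singleton. Its element lies in $N[v]\setminus T$, a contradiction. ∎

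Call $P\subseteq V$ *closed* if $N[v]\subseteq P$ for all $v\in P$.

**Proposition 2.** *Under the same assumptions, if $P$ is closed, $B\subseteq P$, and $x$ is correct on $P\setminus B$, then $\operatorname{opt}_B(x)$ is correct on $B$.*

*Proof.* By Proposition 1, $\operatorname{opt}_P(x)$ is correct on $P$. It therefore lies in the $B$-subcube at $x$ and equals $\operatorname{opt}_B(x)$. ∎

### 2.2 Prescribing the Epistatic Graph

**Definition 3.** Let $G$ be a loopless digraph on $V$, let $N_G[v]$ consist of $v$ and its in-neighbors, and let $g$ be a chromosome. A function $f_0$ is *repairable* if, whenever $x[v]\ne g[v]$, some change confined to $N_G[v]$ strictly increases $f_0(x)$. A chromosome is *near* if the set where it differs from $g$ is empty, a single locus, or the two ends of an edge.

**Lemma 3.** *Suppose that $f_0$ is repairable and that every edge inside an SCC of $G$ is present in both directions. By changing $f_0$ only on near chromosomes, one obtains a problem $f$ with unique optimum $g$, no weak epistasis, and EG equal to $G$.*

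*Proof.* Number the SCCs $1,2,\dots$ in topological order. For $x\neq g$, let $\mu(x)$ be the first SCC on which $x$ differs from $g$, and let $\mu(g)=\ell+1$. On near chromosomes put $f(x)=\max f_0+\mu(x)$. Then $g$ is the unique optimum.

The function $f$ is repairable. For chromosomes that are not near, the old changes still work because $f\ge f_0$. Let $x$ be near and incorrect at $v$. If all its incorrect loci lie in $N_G[v]$, change $x$ to $g$. Otherwise the other incorrect locus is an out-neighbor of $v$ but not an in-neighbor. It lies in a later SCC, so correcting $v$ increases $\mu$.

Next, let $u$ lie in SCC $i$. The fittest chromosomes incorrect at $u$ are the near ones with $\mu=i$. Their incorrect sets are $\{u\}$ and the sets $\{u,v\}$ with $v$ adjacent to $u$ and not in an earlier SCC. These $v$ are exactly the out-neighbors of $u$, so the EG is $G$.

Finally, repairability gives $\Psi_A[v]=\{g[v]\}$ whenever $\mathcal C(A)$ misses $N_G[v]$. Hence every set epistatic to $v$ contains an in-neighbor of $v$, and no epistasis is weak. ∎

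## 3 Problems That Require About $\ell^{k/3}$ Evaluations

Throughout this section, $k\ge5$ and $\ell\ge16k^2\log^3\ell$. Let $n=2^b$ be the largest power of two not exceeding $\ell/(k^2\log^3\ell)$, so that $n\ge16$. Put
$$q=\lfloor (k-2)/3\rfloor,\qquad t=2qb,\qquad \Lambda=(n/8)^q .$$

The optimum will be zero except at $q+1$ secret loci. The obstacle is that an incorrect secret must be locally repairable in *every* chromosome. We hide its repair in two ways. In some chromosomes, the repair raises $q+1$ hidden flags. Trying many flags at once switches on a random mask. Under the mask, the repair flips up to $2q$ other hidden loci, and it becomes visible only through a birthday collision. The two mechanisms together require an in-degree of about $3q$.

### 3.1 The Construction

We first describe the public part, which has five kinds of loci.

**Targets.** For each *track* $j\in\{0,\dots,q\}$ there is a set $W_j$ of $n-1$ targets.

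**Flags.** Each track has *rows* $d=0,\dots,b-1$. Row $d$ has $n$ flags, divided into $2^{b-d}$ *segments* of length $2^d$. The flags of each segment have *positions* $2^d,\dots,2^{d+1}-1$. A flag is *raised* if its allele is 1, and a segment is *touched* if it contains a raised flag. A chromosome is *quiet* if every row has at most one touched segment, and *masked* otherwise.

Number the segments of each row in binary. Each bit of this numbering is a *cut*, which splits the row into two halves of $n/2$ flags. Fix an order of all $c=(q+1)b(b+1)/2$ cuts. A cut is *live* if both halves contain a raised flag. A chromosome is masked exactly when some cut is live.

**Cells.** Form a rooted tree. Its *spine* is a path starting at the root, with one node per cut, in order. Two further paths, the *arms*, hang from each spine node. The nodes of an arm correspond to the flags in one half of that cut. The tree has $D=c(n+1)$ nodes. Each node carries $t$ loci, called cells, labeled by the $t$ unit vectors of $\mathbb F_2^t$.

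In a masked chromosome, the following nodes and their cells are *active*:

- the spine nodes up to and including that of the first live cut;
- on each arm of that cut, the nodes up to and including the first one whose flag is raised.

Activity depends only on the flags, and the root is always active.

**Feeders.** Split the $t$ coordinates into $2q$ groups of size $b$. For each vector of Hamming weight at least two that is supported in one group, there is a feeder with that label. Thus every nonzero vector supported in one group labels exactly one feeder or root cell, called its *carrier*.

**Padding.** The number of loci so far is at most
$$(q+1)(b+3)n+Dt\le3(q+1)^2b^3n\le k^2b^3n\le\ell .$$
The remaining loci are padding.

Each locus has a positive integer weight $\omega$, and $\omega(V)$ denotes the total weight.

| Locus | Weight |
|---|---|
| padding | $1$ |
| flag of position $i$ | $n-i$ |
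| cell at depth $i$ (the root has depth 0) | $D-i$ |
| feeder whose label has Hamming weight $i$ | $(D+1)i-1$ |
| target | $(D+1)t$ |

The hidden part $\theta$ consists of the following independent uniform choices.

1. Each track has a bijection $\pi_j:\{1,\dots,n-1\}\to W_j$. The loci $\pi_j(1)$ are the *secrets* and form a set $S$. Let $g$ be 1 on $S$ and 0 elsewhere.
2. Each row has one *hidden segment*, whose flags are *tokens*. Track $j$ then has one token $p_{j,i}$ of each position $i=1,\dots,n-1$. Let $K=\{p_{0,1},\dots,p_{q,1}\}$.
3. Each target $w$ has a label in $\mathbb F_2^t$. Let $H_w$ be the set of carriers of the nonzero parts of this label in the $2q$ groups.

Let $I_j(x)$ be the least $i$ such that $x$ is incorrect at $\pi_j(i)$, or $n$ if there is none. Track $j$ is *open* if $I_j(x)=n$ or some token $p_{j,i}$ with $i\le I_j(x)$ is raised. A chromosome is *special* if every track is open and every row has at most one touched segment besides the hidden one. In particular, $g$ is special.

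For masked $x$, the *syndrome* $\sigma(x)\in\mathbb F_2^t$ is the sum of the labels of those targets, feeders, and active cells that have allele 1. We also write:

- $x_{\rm fl}$ for the flag pattern and $r(x)$ for the number of raised flags;
- $\operatorname{wt}(x)$ for the total weight of the loci with allele 1;
- $\operatorname{err}(x)$ for the total weight of the incorrect loci.

Put $Z=\Lambda\,\omega(V)$ and $M=Z+\omega(V)+1$. Let $\Phi$ be a table of independent uniform elements of $\{1,\dots,Z\}$, and define
$$
f_0(x)=\begin{cases}
\omega(V)+1-\operatorname{err}(x) & \text{if $x$ is special,}\\
-Mr(x)-\operatorname{wt}(x) & \text{if $x$ is quiet and not special,}\\
-Mr(x)-\Phi(x_{\rm fl},\sigma(x))-\operatorname{err}(x) & \text{if $x$ is masked and not special.}
\end{cases}
$$
Special values are positive. All other values lie in $(-M(r(x)+1),-Mr(x)]$.

The next table defines the graph $G$, with nonexistent loci omitted. Note that exactly one arm of each cut is free of tokens.

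| Locus | In-neighbors |
|---|---|
| padding, or flag that is not a token | none |
| arm cell | the flag of its node, and the equally labeled cell of the next node |
| spine cell | the equally labeled cells of the next spine node and of the first node of the token-free arm |
| feeder with label $\lambda$ | the carriers of $e$ and $\lambda+e$, where $e$ is the first unit vector in $\lambda$ |
| target $w\notin S$ | $H_w$ |
| secret $w$ | $H_w\cup K$ |
| token $p_{j,i}$, $i\ge2$ | $\pi_j(i)$ and $p_{j,i+1}$ |
| token $p_{j,1}$ | $S$ and $p_{j,2}$ |

### 3.2 The Construction Satisfies the Assumptions

**Lemma 4.** *All sets $N_G[v]$ and all SCCs of $G$ have size at most $k$. Every edge inside an SCC is present in both directions.*

*Proof.* The table gives $|N_G[v]|\le3q+2\le k$. List the loci as follows:

1. padding and flags that are not tokens;
2. cells of token-free arms, deepest first;
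3. spine cells, deepest first;
4. feeders, by increasing Hamming weight;
5. targets outside $S$;
6. tokens outside $K$, by decreasing position;
7. $S\cup K$;
8. cells of the remaining arms, deepest first.

Every edge points forward except possibly those inside $S\cup K$. That set has $2q+2\le k$ elements and induces a complete bipartite graph with both directions present. ∎

**Lemma 5.** *For every $\theta$ and $\Phi$, the function $f_0$ is repairable.*

*Proof.* Let $x$ be incorrect at $v$.

*Case 1: $x$ is special.* We keep it special and decrease $\operatorname{err}$. If $v$ is not a token, correct it; no $I_j$ decreases and no new segment is touched. Let $v=p_{j,i}$. If lowering $v$ leaves track $j$ open, lower it. Otherwise $i\le I_j(x)<n$, and $v$ is the only raised token of its track with position at most $I_j(x)$. If $i=I_j(x)$, correct $\pi_j(i)$. If $i<I_j(x)$, lower $v$ and raise the lighter token $p_{j,i+1}$.

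In the other cases $x$ is not special. Reaching a special chromosome is then an improvement, and so is lowering a flag. We may therefore assume that $v$ is not a flag.

*Case 2: $x$ is quiet.* If $v\notin S$, then $x[v]=1$, and flipping $v$ decreases $\operatorname{wt}$. If $v\in S$, raise all of $K$. Every track becomes open, and the result is special.

*Case 3: $x$ is masked.* It suffices to lower a flag, or to decrease $\operatorname{err}$ while preserving the flags and the syndrome.

- If $v$ is padding or an inactive cell, flip it.
- If $v$ is an active arm cell whose flag is raised, lower that flag.
- Every other active cell has an active in-neighbor with the same label, one level deeper. Flip both.
- If $v$ is a feeder, flip it and its two in-neighbors. The three labels sum to zero, and $v$ outweighs the other two together by one.
- If $v$ is a target, flip it and all of $H_v$. The labels sum to zero, and $H_v$ has total weight less than $(D+1)t$. ∎

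Lemma 3 now turns $f_0$ into a problem $f_{\theta,\Phi}\in\mathcal P(\ell,k)$.

### 3.3 The Optimum Is Hard to Find

**Lemma 6.** *A fixed chromosome $x$ is special or near with probability at most $2/\Lambda$ over $\theta$.*

*Proof.* If some row has three touched segments, $x$ is not special. Assume otherwise, and fix a track $j$.

Row $d$ has tokens of position at most $I_j$ only if $2^d\le I_j$. Its hidden segment is touched with probability at most $2^{d+1}/n$. Given $\pi_j$, the track is therefore open with probability at most $4I_j/n$. This bound also holds trivially when $I_j=n$.

Let $x$ have $h$ ones on $W_j$. We have $I_j=1$ unless the secret has allele 1, which happens with probability $h/(n-1)$. In that event the other $h-1$ ones are placed uniformly among $n-2$ positions, so $I_j-1$ has mean $(n-1)/h$. Hence $\mathbb E I_j\le2$. The tracks are independent, so $x$ is special with probability at most $(8/n)^{q+1}\le1/\Lambda$.

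No edge joins two targets. A near chromosome is thus correct on at least $q$ of the sets $W_j$. This has probability at most $(q+1)(n-1)^{-q}\le1/\Lambda$. ∎

We compare $f_{\theta,\Phi}$ with a *blind oracle* that does not depend on $\theta$. The *key* of a masked chromosome consists of its flag pattern, its target pattern, and the part of its syndrome contributed by feeders and cells. Each key receives an independent uniform value $U\in\{1,\dots,Z\}$. Let $\operatorname{wt}_0(x)$ be the total weight of the non-target loci with allele 1. The blind oracle answers
$$-Mr(x)-\operatorname{wt}(x)\ \text{ on quiet }x,\qquad -Mr(x)-U-\operatorname{wt}_0(x)\ \text{ on masked }x .$$

**Lemma 7.** *An algorithm that makes at most $Q$ evaluations against the blind oracle outputs $g$ on the random problem $f_{\theta,\Phi}$ with probability at most $4(Q+1)/\Lambda$.*

*Proof.* Assume $Q\le\Lambda$, since otherwise there is nothing to prove. Run the algorithm against the blind oracle, and draw $\theta$ independently.

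Build $\Phi$ along this run. Whenever a masked query $x$ has a new key and the entry $\Phi(x_{\rm fl},\sigma(x))$ is unset, set that entry to
$$U-\bigl(\operatorname{err}(x)-\operatorname{wt}_0(x)\bigr),$$
reduced modulo $Z$ into $\{1,\dots,Z\}$. The subtracted term is the weight of the incorrect targets, so for fixed $\theta$ it depends only on the key. Each new entry is uniform given $\theta$ and the past. Filling the other entries independently gives $\Phi$ its proper distribution.

The run on $f_{\theta,\Phi}$ coincides with the blind run, and its output is not $g$, unless one of three events occurs.

1. A query or the output is special or near. By Lemma 6, this has probability at most $2(Q+1)/\Lambda$.
2. Two queries with different keys have the same flags and the same syndrome. Their target patterns must then differ, so a nonempty sum of target labels equals a vector determined by the blind run. This has probability at most $Q^22^{-t}=Q^2n^{-2q}\le Q/\Lambda$.
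3. Some sampled $U$ is at most $\omega(V)$, so that the reduction modulo $Z$ may matter. This has probability at most $Q/\Lambda$.

The three bounds sum to at most $4(Q+1)/\Lambda$. ∎

**Theorem 8 (Hidden Linkage Theorem).** *For $k\ge5$ and $\ell\ge16k^2\log^3\ell$,*
$$Q(\ell,k)\ \ge\ \frac18\left(\frac{\ell}{16k^2\log^3\ell}\right)^{\lfloor (k-2)/3\rfloor}-1 .$$

*Proof.* An algorithm that succeeds with probability at least $1/2$ on every problem in $\mathcal P(\ell,k)$ does so on the random problem $f_{\theta,\Phi}$. Lemma 7 gives $Q+1\ge\Lambda/8$, and $n/8>\ell/(16k^2\log^3\ell)$. ∎

**A consequence for IPE.** IPE maintains $\nu$ random chromosomes. It freezes a set of loci when one pattern on that set is strictly best in all of them, and it moves to larger sets only when no smaller set qualifies. Against the blind oracle, an unfrozen flag always qualifies, with allele 0. Once all flags are frozen, every remaining locus qualifies. Hence IPE tests only singletons and makes $O(\nu\ell^2)$ evaluations.

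For $k=11$, Lemma 7 bounds its success probability by $O(\nu\log^9\ell/\ell)$. This tends to zero for the size $\nu=O(\log\ell)$ prescribed in [1] for constant confidence. The success bound in Section 4.2 of [1] therefore does not hold as stated. Its derivation treats certain loci as uniformly random although IPE may already have frozen them.

## 4 The Constant One Third Is Attainable

Let $f\in\mathcal P(\ell,k)$ with $k\ge2$, and put
$$\kappa=\lceil k/3\rceil,\qquad m=k-\kappa,\qquad \eta=2^{-k-2},\qquad \varepsilon=\eta\,2^{-k^2-2k}/k .$$

Our algorithm freezes blocks of loci in succession. It checks that each block keeps its pattern when a few later blocks are released, at a cost of about $\ell^\kappa$. These checks ensure that freezing does not mislead us about a locus $u$ as long as $N[u]$ meets at most $\kappa$ blocks. When it meets exactly $\kappa$, at most $m$ of its loci remain free. At that point we determine $g[u]$ at a cost of about $\ell^{m/2}$.

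For $C\subseteq V$, let $\mathcal D_C$ be the uniform distribution on the chromosomes that are correct on $C$. For $u\in T\subseteq V\setminus C$, define
$$p_C(T,u,a)=\Pr_{x\sim\mathcal D_C}\bigl[\operatorname{opt}_T(x)[u]=a\bigr].$$
Each subroutine below is given the alleles of $g$ on $C$ and a failure probability $\delta'$.

### 4.1 Subcube Optima Can Be Estimated from Half the Radius

A random ball of radius slightly above $m/2$ usually contains the optimum of an $m$-dimensional subcube. The remaining error is, however, far larger than $\eta$. We cancel it by an alternating sum, in the spirit of approximate inclusion–exclusion [8]. The cancellation uses the standard argument that decision-tree depth bounds polynomial degree [9].

**Theorem 9 (Half-Radius Theorem).** *Let $R=k+3$ and $\rho=m/2+\sqrt{(m/2)\ln(4R)}$. With probability at least $1-\delta'$, all numbers $p_C(T,u,a)$ with $|T|\le m$ can be estimated simultaneously within $\eta$, using $2^{O(k)}\ell^{\rho}\ln(\ell/\delta')$ evaluations.*

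*Proof.* Fix $T$, $u$, and $a$. Draw $x\sim\mathcal D_C$, and draw $z_1,\dots,z_R$ independently and uniformly from the $T$-subcube at $x$. Let $\mathcal B_i$ be the part of that subcube within Hamming distance $\rho$ of $z_i$. By Hoeffding's inequality, a fixed member of the subcube lies outside $\mathcal B_i$ with probability at most $1/(4R)$.

For $I\subseteq\{1,\dots,R\}$, let $y_I$ be the fittest member of $\bigcap_{i\in I}\mathcal B_i$, if that set is nonempty. Here $y_\emptyset=\operatorname{opt}_T(x)$. Put $h(I)=1$ if $y_I$ exists and $y_I[u]=a$, and $h(I)=0$ otherwise. By symmetry, $\mathbb E\,h(I)$ is a number $\varphi_{|I|}$ that depends only on $|I|$, and $\varphi_0=p_C(T,u,a)$. We claim that
$$\Bigl|\sum_{r=0}^R(-1)^r\binom Rr\varphi_r\Bigr|\le2^{-R}.\tag{1}$$

With $x$ and the centers fixed, compute $h(I)$ by asking whether individual indices belong to $I$. Let $X$ be the set of indices asked so far. If $y_{I\cap X}$ exists and lies outside $\mathcal B_i$ for some $i\notin X$, ask about the least such $i$. Otherwise stop. On stopping, either the intersection is already empty or $y_I=y_{I\cap X}$. The answers therefore determine $h(I)$.

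Group the sets $I$ by their sequence of questions and answers. If some index is never asked, the group contributes zero to $\sum_I(-1)^{|I|}h(I)$. The absolute value of this sum is thus at most the number of sets $I$ for which all $R$ indices are asked.

Fix $I$ and an order $i_1,\dots,i_R$. For the questions to occur in this order, each $y_{I\cap\{i_1,\dots,i_{s-1}\}}$ must exist and lie outside $\mathcal B_{i_s}$. That chromosome is determined by $x$ and the centers $z_{i_1},\dots,z_{i_{s-1}}$. Revealing the centers in order bounds the probability by $(4R)^{-R}$. Summing over sets and orders gives $2^RR!\,(4R)^{-R}\le2^{-R}$, which proves (1).

It remains to estimate $\varphi_1,\dots,\varphi_R$. Draw $z_1\sim\mathcal D_C$ and evaluate all chromosomes within distance $\rho$ of it, of which there are at most $(\ell+1)^\rho$. For each $T$, draw $z_2,\dots,z_R$ from the $T$-subcube at $z_1$. Every set $\mathcal B_1\cap\dots\cap\mathcal B_r$ has already been evaluated. One ball thus yields an unbiased sample of every $\varphi_r$ with $r\ge1$, for all $T,u,a$ at once.

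By Hoeffding's inequality and a union bound, $2^{O(k)}\ln(\ell/\delta')$ independent repetitions estimate all these numbers within $4^{-R}$. Solving (1) for $\varphi_0$ gives a total error of at most $2^{-R}+2^R4^{-R}=\eta$. ∎

### 4.2 Stable Chains Certify Alleles

**Definition 4.** A *chain* is a sequence of disjoint nonempty *blocks* of at most $k$ loci each. Let $F$ be their union. The chain is *stable* if, for every nonempty set $J$ of at most $\kappa$ blocks, the earliest block $B$ of $J$ satisfies
$$\Pr_{x\sim\mathcal D_{F\setminus\bigcup J}}\bigl[\operatorname{opt}_B(x)\text{ is not correct on }B\bigr]\le\varepsilon .$$

**Lemma 10.** *Let a stable chain have union $F$. Suppose that $u\notin F$ and that $N[u]$ meets at most $\kappa$ blocks. If $N[u]\setminus F\subseteq T\subseteq V\setminus F$ and $|T|\le2k$, then $p_F(T,u,g[u])\ge1-\eta$.*

*Proof.* Let $J$ be the set of blocks that meet $N[u]$. For $x$ correct on $F$, put $y=\operatorname{opt}_{T\cup\bigcup J}(x)$. By Proposition 1, $y$ is correct at $u$. If it is also correct on $\bigcup J$, then $y=\operatorname{opt}_T(x)$, as desired.

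Otherwise let $B$ be the earliest block on which $y$ is not correct. Let $J'$ consist of $B$ and the later blocks of $J$. Then $y$ is correct on $F\setminus\bigcup J'$, and $\operatorname{opt}_B(y)=y$ is not correct on $B$. By stability, each of the at most $k$ choices of $B$ allows at most $\varepsilon2^{|V\setminus F|+k^2}$ such $y$. Each $y$ arises from at most $2^{|T|}$ chromosomes $x$. This case therefore has probability at most $k\varepsilon2^{k^2+2k}=\eta$. ∎

**Lemma 11.** *Let $F$ and $u$ be as in Lemma 10. If $u\in T\subseteq V\setminus F$, $|T|\le k$, and $p_F(T,u,a)\ge1-3\eta$, then $a=g[u]$.*

*Proof.* Put $T'=T\cup(N[u]\setminus F)$, so that $|T'\setminus T|\le k-1$. The chromosome $\operatorname{opt}_{T'}(x)$ depends only on $x$ outside $T'$. Given that part, $x$ agrees with it on $T'\setminus T$ with probability at least $2^{1-k}$. In that event $\operatorname{opt}_T(x)=\operatorname{opt}_{T'}(x)$. Lemma 10 now gives $p_F(T,u,g[u])\ge2^{1-k}(1-\eta)>3\eta$, and so $a$ cannot be the other allele. ∎

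### 4.3 The Algorithm

There are too many possible blocks to try them all. The next routine either accepts a block or returns a short list of loci by which to enlarge it. Put $s=\lceil2^k\ln(2/\varepsilon)\rceil=2^{O(k)}$.

**Algorithm 1: Probe$(C,B,\alpha)$.** The input is a set $B\subseteq V\setminus C$ of size at most $k$ and a pattern $\alpha$ on $B$. Call a chromosome $x$ *bad* if it is correct on $C$ and $\operatorname{opt}_B(x)$ differs from $\alpha$ on $B$.

1. Draw $\lceil(2s/\varepsilon)\ln((2\ell+1)^k/\delta')\rceil$ samples from $\mathcal D_C$, and find the bad ones by enumerating $B$.
2. Call an assignment on at most $k$ loci outside $C\cup B$ *avoided* if no bad sample agrees with it. If the empty assignment is avoided, accept.
3. Choose a maximal family of avoided assignments with disjoint coverages. If it has at least $s$ members, accept. Otherwise return the union $L$ of their coverages.

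A call uses $2^{O(k^2)}\ln(\ell/\delta')$ evaluations, and any returned list has $|L|<ks$.

**Lemma 12.** *(a) If $\Pr_{\mathcal D_C}[\text{bad}]>\varepsilon$, then Probe accepts with probability at most $\delta'$. (b) Suppose that $Y\subseteq V\setminus(C\cup B)$, $|Y|\le k$, and no bad chromosome is correct on $Y$. Then Probe accepts or returns a list that meets $Y$.*

*Proof.* There are at most $(2\ell+1)^k$ assignments to consider. With probability at least $1-\delta'$, every avoided assignment $\beta$ satisfies
$$\Pr[x\text{ is bad and agrees with }\beta]\le\varepsilon/(2s).$$
In that event, acceptance in Step 2 implies $\Pr[\text{bad}]\le\varepsilon$. Acceptance in Step 3 implies $\Pr[\text{bad}]\le(1-2^{-k})^s+\varepsilon/2\le\varepsilon$, because assignments with disjoint coverages are matched independently. This proves (a).

In (b), the correct assignment on $Y$ is avoided. If $Y$ is empty, Probe accepts. Otherwise, maximality forces any returned list to meet $Y$. ∎

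The main algorithm may have to change the order in which it freezes blocks. It keeps candidates at several priority levels, a device familiar from the learning of nested differences [10].

**Algorithm 2: Chain Search.** For each *slot* $(i,v)\in\{1,\dots,\ell\}\times V$, keep a queue of assignments, initially $\{(v,0)\}$ and $\{(v,1)\}$. Also keep a table of *recorded* alleles, initially empty. The queues and the table persist between rounds.

Each *round* starts with the empty chain, and $F$ denotes the union of the current chain. Visit the slots in lexicographic order, skipping $(i,v)$ if $v\in F$ or its queue is empty. At a visited slot, let $A$ be the head of the queue, put $B=\mathcal C(A)\setminus F$, and proceed as follows.

1. **Sweep.** Apply Theorem 9 with $C=F$. For every unrecorded $u$, record the allele $a$ if some $p_F(T,u,a)$ has estimate at least $1-2\eta$.
2. **Extend.** Run Probe$(F,B,A|_B)$. If it returns $L$, reject this slot with list $L$. If it accepts but $A|_B$ contradicts a recorded allele, reject this slot with the empty list. Otherwise record $A|_B$ and append $B$ to the chain.
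3. **Check.** For every nonempty set $J$ of at most $\kappa$ blocks of the enlarged chain, run Probe on the earliest block of $J$ and its recorded pattern, with $C=F\setminus\bigcup J$. If a list is returned, reject the slot that supplied that block, with that list.

To *reject* a slot with list $L$, remove its head $A$. If $|\mathcal C(A)|<k$, enqueue $A\cup\{(u,a)\}$ for all $u\in L$ and $a\in\{0,1\}$. Then abandon the round and start a new one. When a round ends without rejection, output the recorded alleles.

In every probe, $C$ contains all blocks that precede the probed block. Hence $\mathcal C(A)\subseteq C\cup B$, and each enqueued assignment properly extends $A$.

Call a sweep *faulty* if an estimate errs by more than $\eta$. Call a probe *faulty* if it accepts although $\Pr[\text{bad}]>\varepsilon$.

**Lemma 13.** *Until the first faulty call, every recorded allele is correct.*

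*Proof.* We use induction over the run. We also maintain the following property: at the start of each sweep, $N[u]$ meets at most $\kappa$ blocks for every unrecorded $u$. This holds for the empty chain. Note that unrecorded loci lie outside $F$.

At a sweep, the chain is empty or has just passed Step 3, so it is stable. An allele recorded by the sweep has $p_F(T,u,a)\ge1-3\eta$ and is correct by Lemma 11. An allele newly recorded in Step 2 has $p_F(B,u,a)\ge1-\varepsilon$ and is correct for the same reason.

If $N[u]$ meets exactly $\kappa$ blocks, then $T=N[u]\setminus F$ has at most $m$ elements. By Lemma 10, the sweep records $u$. For every locus still unrecorded, $N[u]$ therefore meets at most $\kappa-1$ blocks. Appending one block preserves the property. ∎

**Lemma 14.** *If no call is faulty, a round without rejection ends with $F=V$.*

*Proof.* Let $S_1,S_2,\dots$ be the SCCs in topological order. For $v\in S_i$, call an assignment in queue $(i,v)$ *genuine* if it agrees with $g$ and its coverage lies in $S_i$. We claim that every such queue always contains a genuine assignment. This holds initially.

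Suppose the claim holds at the start of a round. These queues are then nonempty. Whenever the round reaches a slot with first coordinate $i$, the chain thus already covers $S_1\cup\dots\cup S_{i-1}$.

Suppose that a genuine head $A$ of slot $(i,v)$ is removed. By Lemma 13, it contradicts no recorded allele, so some probe of its block $B$ returned a list $L$. In that probe, $C\supseteq S_1\cup\dots\cup S_{i-1}$. Put $Y=S_i\setminus(C\cup B)$. By Proposition 2, applied to the closed set $S_1\cup\dots\cup S_i$, no bad chromosome is correct on $Y$.

Lemma 12(b) gives a locus $u\in L\cap Y$. Hence $|\mathcal C(A)|<|S_i|\le k$, and the genuine assignment $A\cup\{(u,g[u])\}$ is enqueued. The claim follows, and a completed round covers every $S_i$. ∎

**Theorem 15.** *For $k\ge2$, $0<\delta<1$, and every $f\in\mathcal P(\ell,k)$, Chain Search with a suitable $\delta'$ outputs $g$ with probability at least $1-\delta$. Its number of evaluations is at most*
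$$2^{O(k^2)}\;\ell^{\,k/3+\sqrt{(k/3)\ln(4k+12)}+3}\;\ln(\ell/\delta).$$

*Proof.* The assignments that ever enter one queue form two trees of depth less than $k$, with branching less than $2ks$. There are $2^{O(k^2)}$ of them. Every rejection removes an assignment, so there are at most $2^{O(k^2)}\ell^2$ rounds.

A round visits at most $\ell$ slots, since each visit enlarges $F$ or ends the round. A visit makes one sweep and at most $(\ell+1)^\kappa$ probes. The number of calls is thus at most $2^{O(k^2)}\ell^{\kappa+3}$. Let $\delta'$ be $\delta$ divided by this bound.

Until the first faulty call, every call receives correct alleles on $C$, by Lemma 13. By Theorem 9 and Lemma 12(a), with probability at least $1-\delta$ no call is faulty. Lemmas 13 and 14 then show that the output is $g$.

The total cost is $2^{O(k^2)}\ell^{3+\max(\rho,\kappa)}\ln(\ell/\delta)$. Since $m\le2k/3$ and $\kappa\le k/3+2/3$, both $\rho$ and $\kappa$ are at most $k/3+\sqrt{(k/3)\ln(4k+12)}$. ∎

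As in [1], call the optimum *PAC learnable* if it can be found with probability $1-\delta$ using a number of evaluations polynomial in $\ell$ and $1/\delta$.

**Corollary 16.** *If $k\to\infty$ and $k=o(\log\ell)$, then $Q(\ell,k)=\ell^{(1/3+o(1))k}$. Moreover, the optima of the classes $\mathcal P(\ell,k(\ell))$ are PAC learnable if and only if $k(\ell)$ is bounded.*

*Proof.* In the stated range, $2^{O(k^2)}=\ell^{o(k)}$ and $k^2\log^3\ell=\ell^{o(1)}$, so Theorems 8 and 15 match. For bounded $k(\ell)$, Theorem 15 gives learnability. For unbounded $k(\ell)$, the class contains $\mathcal P(\ell,k_0)$ for infinitely many $\ell$, whatever the constant $k_0$. Theorem 8 then excludes every polynomial budget. ∎

## 5 Conclusion

The table compares the evaluation counts for fixed $k\ge5$ and constant success probability, under Assumptions 1 and 2.

| Setting | Evaluations | Source |
|---|---|---|
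| EG known | $O(\ell)$ | [1] |
| EG unknown, necessary | $\ell^{\lfloor(k-2)/3\rfloor-o(1)}$ | Theorem 8 |
| EG unknown, sufficient | $\ell^{k/3+O(\sqrt{k\log k})}$ | Theorem 15 |

The constant $1/3$ has the same origin in both proofs. A relevant locus costs a factor of about $\ell$ once it is frozen, and about $\sqrt\ell$ while it is free. The two costs balance when one third of a neighborhood is frozen.

Three questions remain. First, the exponents differ by $O(\sqrt{k\log k})$, which matters for small $k$. Second, our hard problems have tied constrained optima, which are non-strict epistases in the terminology of [1]; with only strict epistases, the constant may be smaller. Third, the hard problems contain a large random table, and Chain Search inspects $\ell^{\Theta(k)}$ assignments between evaluations. The best running time on succinctly described problems is not determined here.
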